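# A SHORT PROOF OF STRONG CONVERGENCE FOR A HYBRID METHOD FOR SYSTEMS OF VARIATIONAL INEQUALITIES AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Djafari-Rouhani, Kazmi and Farid proved that a hybrid extragradient method converges strongly to a common solution of finitely many split mixed vector variational inequalities, multivalued variational inequalities and fixed point problems for nonexpansive mappings. Their theorem assumes compact convex constraint sets in Hilbert spaces, monotone data with suitable continuity and convexity properties, and the existence of a common solution. We give a short proof of the whole theorem, including the existence of the iterates, from Brouwer's theorem and elementary Hilbert space geometry. Each vector inequality is replaced by an ordinary monotone inclusion, and one estimate controls all the residuals. Some of the original hypotheses turn out to be unnecessary.

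**Key Words and Phrases:** split mixed vector variational inequality, monotone operator, nonexpansive mapping, hybrid extragradient method.

**2010 Mathematics Subject Classification:** 47H05, 47H10, 47J25, 49J40.

## 1. Introduction

Throughout, $H_1,H_2$ are real Hilbert spaces, $B:H_1\to H_2$ is a bounded linear operator, and $i$ ranges over $\{1,\dots,N\}$. The sets $K_i\subseteq H_1$ and $Q_i\subseteq H_2$ are nonempty, closed and convex. In a real Hausdorff topological vector space $Y$ we are given closed convex cones $P_i$ that are proper, that is, $P_i\ne Y$. We fix an interior point $e$ of $P=\cap_iP_i$, which is assumed to exist. The continuous linear mappings from a Hilbert space $H$ to $Y$ form the space $L(H,Y)$, and $\langle \ell,h\rangle$ also denotes the value of $\ell\in L(H,Y)$ at $h$.

The variational inequality of Stampacchia [18] asks for a point $p$ of a convex set $K$ with $\langle Gp,y-p\rangle\ge0$ for every $y\in K$. Vector versions go back to Giannessi [9], and split versions to Censor, Gibali and Reich [6]. Censor *et al.* [7] treated systems with multivalued mappings $G_i:H_1\to2^{H_1}$, in which one seeks $p\in\cap_iK_i$ and $w_i\in G_i(p)$ with

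$$\langle w_i,y-p\rangle\ge0,\quad\forall y\in K_i,\ 1\le i\le N.\tag{1.1}$$

Djafari-Rouhani, Kazmi and Farid [8] combined these problems. Given $A_i:K_i\to L(H_1,Y)$, $T_i:Q_i\to L(H_2,Y)$, $\phi_i:K_i\times K_i\to Y$ and $\psi_i:Q_i\times Q_i\to Y$, put

$$\begin{aligned}f_i(u,y)&=\langle A_iu,y-u\rangle+\phi_i(y,u)-\phi_i(u,u),\\ g_i(u,y)&=\langle T_iu,y-u\rangle+\psi_i(y,u)-\psi_i(u,u).\end{aligned}\tag{1.2}$$

Their system of split mixed vector variational inequalities requires, for every $i$, that

$$p\in K_i,\qquad f_i(p,y)\in P_i,\quad\forall y\in K_i,\tag{1.3}$$

$$Bp\in Q_i,\qquad g_i(Bp,y)\in P_i,\quad\forall y\in Q_i.\tag{1.4}$$

Let $S_i:K_i\to H_1$ be nonexpansive, and let $\Gamma$ be the set of common fixed points of the $S_i$ that solve (1.1), (1.3) and (1.4). Theorem 4.1 of [8] concerns a hybrid extragradient scheme in the manner of Nadezhkina and Takahashi [16]. It states that the scheme converges strongly to the point of $\Gamma$ nearest to the starting point. The sets $K_i,Q_i$ are assumed compact, $\Gamma$ nonempty and the $G_i$ monotone and Lipschitz, and the data in (1.2) satisfy the conditions recalled in Remark 3.1 below.

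The proof in [8] is the only one we know. It imports a vector existence theorem of Gong and Yue [10], the closedness and convexity of the solution set of (1.1), and the argument of [7] that cluster points solve (1.1). It also uses Opial's condition and the Kadec–Klee property. The proof below needs none of these. There are three savings.

1. Each vector inequality is written as $0\in Mp$, with $M$ monotone in the ordinary sense. Monotonicity then gives uniqueness of the resolvent, its basic estimate and the passage to the limit. The limiting arguments in $Y$ disappear, together with the weak continuity and cone convexity hypotheses that supported them.
2. One inequality, (4.7), replaces the four separate arguments leading to (4.24), (4.27), (4.29) and (4.31) of [8].
3. Compactness, which serves in [8] only to construct resolvents, also gives a cluster point in norm. Continuity then settles (1.1) and the fixed point equations. The Pythagorean inequality (4.10) identifies the limit, with no need to show that $\Gamma$ is closed or convex.

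The techniques are known, and our contribution is the short proof that results from combining them. The operator $M$ is a vector form of the one associated with a scalar bifunction; see Aoyama, Kimura and Takahashi [2]. For vector resolvents, see also Shan and Huang [17]. Our existence proof is Browder's partition of unity argument [4] for the Fan–Browder theorem, a theorem applied to strong vector equilibria in, for example, [13]. Lemma 2.1 is a case of an observation of Kenderov [12], and Lemma 3.1 adapts the easy half of Minty's theorem [15].

The extragradient estimate is Korpelevich's [14]. The split step for monotone operators, with the step range used here, was studied by Byrne *et al.* [5]. Keeping several residuals in one inequality is a common device, used recently in [19]. The geometry of the hybrid step is due to Haugazeau [11], with abstract forms in [3] and [1, Proposition 2.1]. We prove what we need from these works rather than quoting it.

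## 2. Preliminaries

Let $H$ be a real Hilbert space. We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. For $u,v,w\in H$,

$$2\langle u-v,v-w\rangle=\|u-w\|^2-\|u-v\|^2-\|v-w\|^2.\tag{2.1}$$

When a set $K\subseteq H$ has a unique point nearest to $z$, that point is denoted by $P_Kz$. If $K$ is nonempty, closed and convex, then $P_Kz$ exists and is the only $u\in K$ such that

$$\langle z-u,u-y\rangle\ge0,\quad\forall y\in K.\tag{2.2}$$

Brouwer's theorem states that a continuous self-mapping of a nonempty compact convex set of finite dimension has a fixed point.

Let $C\ne Y$ be a closed convex cone with $e\in\operatorname{int}C$. Then $C+C\subseteq C$, and for real $\tau$,

$$\tau e\in C\ \Longrightarrow\ \tau\ge0.\tag{2.3}$$

Indeed, if $-e\in C$, then $C$ contains the neighborhood $C-e$ of $0$, which forces $C=Y$.

**Definition 2.1.** Let $K\subseteq H$ be convex. A mapping $h:K\to Y$ is

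(i) *lower $C$-continuous* if, for each $u_0\in K$ and each neighborhood $V$ of $0$ in $Y$, we have $h(u)\in h(u_0)+V-C$ for all $u\in K$ near $u_0$;

(ii) *properly $C$-quasiconvex* if, whenever $y$ lies on a segment $[y_1,y_2]\subseteq K$, at least one of $h(y_1),h(y_2)$ belongs to $h(y)+C$.

**Definition 2.2.** A mapping $G:H\to2^H$ is *monotone* if $\langle\xi-\eta,u-v\rangle\ge0$ whenever $\xi\in G(u)$ and $\eta\in G(v)$. It is *$\beta$-Lipschitz*, where $\beta>0$, if its values are nonempty, closed, convex and bounded, and the Hausdorff distance between $G(u)$ and $G(v)$ is at most $\beta\|u-v\|$ for all $u,v$.

**Lemma 2.1.** *A monotone $\beta$-Lipschitz mapping $G:H\to2^H$ is single-valued.*

*Proof.* Let $\xi,\xi'\in G(u)$, $h=\xi-\xi'$ and $v=u+h/(2\beta)$. Every $\eta\in G(v)$ satisfies $\langle\eta-\xi,h\rangle\ge0$, that is, $\langle\eta-\xi',h\rangle\ge\|h\|^2$. Hence
$$\|h\|\le\operatorname{dist}(\xi',G(v))\le\beta\|u-v\|=\|h\|/2,$$
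and $h=0$. $\square$

## 3. Mixed vector variational inequalities as monotone inclusions

Let $K\subseteq H$ be nonempty, closed and convex, let $C$ and $e$ be as in Section 2, and let $f:K\times K\to Y$. For $r>0$ and $z\in H$, the *auxiliary problem* is to find $u\in K$ such that

$$F_{r,z}(u,y):=f(u,y)+\frac1r\langle y-u,u-z\rangle e\in C,\quad\forall y\in K.\tag{3.1}$$

**Assumption 3.1.** For all $u,y\in K$, $r>0$ and $z\in H$:

(1) $f(u,u)=0$ and $f(u,y)+f(y,u)\in-C$;

(2) $F_{r,z}(\cdot,y)$ is lower $C$-continuous;

(3) $F_{r,z}(u,\cdot)$ is properly $C$-quasiconvex.

**Remark 3.1.** For $f(u,y)=\langle Au,y-u\rangle+\psi(y,u)-\psi(u,u)$, this follows from Assumption 3.1 of [8]. Conditions (2) and (3) are imposed there explicitly. So are the $C$-monotonicity of $A$ and the $C$-skew symmetry of $\psi$, which say that
$$\langle Au-Ay,u-y\rangle\quad\text{and}\quad\psi(u,u)-\psi(u,y)-\psi(y,u)+\psi(y,y)$$
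belong to $C$. The sum of these two vectors is $-f(u,y)-f(y,u)$, which gives (1). The remaining requirements of [8] are weak continuity of $A$ and $\psi$ and $C$-convexity of $\psi(\cdot,y)$. We do not use them.

Define $M:H\to2^H$ by $Mu=\emptyset$ for $u\notin K$ and

$$Mu=\{\xi\in H:\ f(u,y)-\langle\xi,y-u\rangle e\in C,\ \forall y\in K\},\quad u\in K.$$

Thus $0\in Mp$ means that $p\in K$ and $f(p,y)\in C$ for all $y\in K$. Moreover,

$$u\text{ solves (3.1)}\iff (z-u)/r\in Mu.\tag{3.2}$$

**Theorem 3.1.** *Let $f$ satisfy Assumption 3.1(1), and let $r>0$ and $z\in H$.*

(i) *$M$ is monotone. Problem (3.1) has at most one solution $u$, and such a solution satisfies*

$$\langle z-u,u-p\rangle\ge0\quad\text{whenever }0\in Mp.\tag{3.3}$$

(ii) *If $K$ is compact and conditions (2) and (3) also hold, then (3.1) has a solution.*

*Proof.* (i) Let $\xi\in Mu$ and $\eta\in Mv$. The three vectors

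$$f(u,v)-\langle\xi,v-u\rangle e,\qquad f(v,u)-\langle\eta,u-v\rangle e,\qquad -f(u,v)-f(v,u)$$

lie in $C$, and their sum is $\langle\xi-\eta,u-v\rangle e$. By (2.3), $M$ is monotone. With (3.2), this gives (3.3). It also gives $-\|u-v\|^2/r\ge0$ for any two solutions $u,v$, so $u=v$.

(ii) Write $F=F_{r,z}$. Each set $U_y=\{u\in K:F(u,y)\notin C\}$ is open in $K$. Indeed, if $u_0\in U_y$, then some neighborhood $F(u_0,y)+V$ misses $C$. So does $F(u_0,y)+V-C$, and (2) applies. Each set $W_u=\{y\in K:F(u,y)\notin C\}$ is convex, by (3) and $C+C\subseteq C$.

Suppose that (3.1) has no solution. Then the $U_y$ cover $K$. Choose a finite subcover $U_{y_1},\dots,U_{y_m}$ and a continuous partition of unity $\theta_1,\dots,\theta_m$ subordinate to it. Brouwer's theorem on the convex hull of the $y_j$ gives a point $u=\sum_j\theta_j(u)y_j$. Whenever $\theta_j(u)>0$, we have $y_j\in W_u$. Hence $u\in W_u$, although $F(u,u)=0\in C$. This is a contradiction. $\square$

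The solution of (3.1), when it exists, is denoted by $J_r^fz$. This is the resolvent written $T_r^{(A,\psi)}(z)$ in [8]. Its existence lets us pass to the limit without using the topology of $Y$.

**Lemma 3.1.** *Let $f$ satisfy Assumption 3.1(1), and let $w\in H$ be such that $J_r^fw$ exists for some $r>0$. If $\xi^n\in Mu^n$, $\xi^n\to0$, and $u^n$ converges to $w$ strongly or weakly, then $0\in Mw$.*

*Proof.* Put $v=J_r^fw$. By (3.2) and monotonicity,

$$0\le\Big\langle\xi^n-\frac{w-v}r,\ u^n-v\Big\rangle\longrightarrow-\frac{\|w-v\|^2}r.$$

So $v=w$, and (3.2) becomes $0\in Mw$. $\square$

## 4. Main Result

Let $M_i$ and $M_i'$ be the operators of Section 3 for $f_i$ on $K_i$ and for $g_i$ on $Q_i$, both with $C=P_i$. Conditions (1.3) and (1.4) then read $0\in M_ip$ and $0\in M_i'(Bp)$. Let $L=\|B\|^2$, which is the spectral radius of $B^*B$.

**Theorem 4.1.** *For each $i$, let $K_i$ and $Q_i$ be nonempty, compact and convex, and let $f_i$ and $g_i$ satisfy Assumption 3.1 with $C=P_i$. Let $G_i:H_1\to2^{H_1}$ be monotone and $\beta_i$-Lipschitz, and let $S_i:K_i\to H_1$ be nonexpansive. Suppose that $\Gamma\neq\emptyset$. With $\beta=\max_i\beta_i$, choose parameters such that*

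$$\delta>0,\quad\delta L<2,\qquad0\le\alpha_i^n\le c<1,\qquad0<a\le\lambda_i^n\le b<1/\beta,\qquad r_i^n\ge a.$$

*Starting from $x^0=x\in H_1$, set, for $n\ge0$,*

$$u_i^n=J^{f_i}_{r_i^n}\big(x^n+\delta B^*(J^{g_i}_{r_i^n}-I)Bx^n\big),\tag{4.1}$$

$$y_i^n=P_{K_i}(u_i^n-\lambda_i^nw_i^n),\qquad w_i^n\in G_i(u_i^n),\tag{4.2}$$

$$z_i^n=\alpha_i^nx^n+(1-\alpha_i^n)S_iP_{K_i}(u_i^n-\lambda_i^nv_i^n),\qquad v_i^n\in G_i(y_i^n),\tag{4.3}$$

$$\begin{aligned}C^n&=\{z\in H_1:\|z_i^n-z\|\le\|x^n-z\|\text{ for all }i\},\\ Q^n&=\{z\in H_1:\langle x-x^n,x^n-z\rangle\ge0\},\end{aligned}\tag{4.4}$$

$$x^{n+1}=P_{C^n\cap Q^n}x.\tag{4.5}$$

*Then the iterates and $P_\Gamma x$ are well defined, and $\{x^n\}$, $\{u_i^n\}$, $\{y_i^n\}$ and $\{z_i^n\}$ converge strongly to $P_\Gamma x$.*

*Proof.* The resolvents exist by Theorem 3.1. By Lemma 2.1, each $G_i$ is a single-valued $\beta$-Lipschitz mapping. Name the intermediate quantities

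$$d_i^n=Bx^n-J^{g_i}_{r_i^n}Bx^n,\qquad s_i^n=x^n-\delta B^*d_i^n,\qquad t_i^n=P_{K_i}(u_i^n-\lambda_i^nG_iy_i^n).$$

By (3.2),

$$\frac{s_i^n-u_i^n}{r_i^n}\in M_iu_i^n,\qquad\frac{d_i^n}{r_i^n}\in M_i'(Bx^n-d_i^n).\tag{4.6}$$

**Claim 4.1.** Put $\kappa=(1-c)\min\{\delta(2-\delta L),\,1-b\beta\}>0$. If $x^n$ is defined, then for every $p\in\Gamma$ and every $i$,

$$\kappa\big(\|d_i^n\|^2+\|s_i^n-u_i^n\|^2+\|u_i^n-y_i^n\|^2+\|y_i^n-t_i^n\|^2\big)\le\|x^n-p\|^2-\|z_i^n-p\|^2.\tag{4.7}$$

*Proof.* We omit the indices except on $x^n$. Inequality (3.3) for $M_i'$ gives $\langle d,Bx^n-d-Bp\rangle\ge0$, that is, $\langle B^*d,x^n-p\rangle\ge\|d\|^2$. For $M_i$ it gives $\langle s-u,u-p\rangle\ge0$. Using (2.1) and then expanding $\|s-p\|^2$, we get

$$\|u-p\|^2+\|s-u\|^2\le\|s-p\|^2\le\|x^n-p\|^2-\delta(2-\delta L)\|d\|^2.\tag{4.8}$$

Next,

$$\langle u-\lambda Gu-y,y-t\rangle\ge0,\qquad\langle u-\lambda Gy-t,t-p\rangle\ge0,\qquad\lambda\langle Gy,y-p\rangle\ge0.$$

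The first two inequalities are (2.2). The third holds because $\langle Gy,y-p\rangle\ge\langle Gp,y-p\rangle\ge0$. Adding the three yields

$$2\langle u-y,y-t\rangle+2\langle u-t,t-p\rangle\ge2\lambda\langle Gu-Gy,y-t\rangle\ge-b\beta\big(\|u-y\|^2+\|y-t\|^2\big).$$

Applying (2.1) to both terms on the left, we obtain

$$\|t-p\|^2\le\|u-p\|^2-(1-b\beta)\big(\|u-y\|^2+\|y-t\|^2\big).\tag{4.9}$$

Finally, $\|St-p\|\le\|t-p\|$, so convexity of the squared norm gives

$$\|x^n-p\|^2-\|z-p\|^2\ge(1-\alpha)\big(\|x^n-p\|^2-\|t-p\|^2\big).$$

Substituting (4.8) and (4.9) proves (4.7).

**Claim 4.2.** All the iterates exist, $\Gamma\subseteq Q^n$ for all $n$, and $\|x^n-x\|$ converges. For each $i$ we have $d_i^n\to0$, and the distances from $x^n$ to $s_i^n$, $u_i^n$, $y_i^n$, $t_i^n$, $z_i^n$ and $S_it_i^n$ tend to $0$.

*Proof.* We have $\Gamma\subseteq Q^0=H_1$. Suppose that $x^n$ exists and $\Gamma\subseteq Q^n$. The set $C^n\cap Q^n$ is closed and convex, being an intersection of closed half-spaces or all of $H_1$. It contains $\Gamma$ by (4.7). Hence $x^{n+1}$ exists, and (2.2) gives $\Gamma\subseteq C^n\cap Q^n\subseteq Q^{n+1}$.

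By (2.1) and the definition of $Q^n$,

$$\|q-x^n\|^2\le\|q-x\|^2-\|x^n-x\|^2,\quad\forall q\in Q^n.\tag{4.10}$$

Taking $q\in\Gamma$ shows that $\|x^n-x\|$ is bounded. Taking $q=x^{n+1}$ shows that it is nondecreasing, hence convergent, and then that $x^{n+1}-x^n\to0$. Since $x^{n+1}\in C^n$,

$$(1-c)\|S_it_i^n-x^n\|\le\|z_i^n-x^n\|\le2\|x^{n+1}-x^n\|\to0.$$

As $\{x^n\}$ is bounded, the right side of (4.7) tends to $0$. So do the four residuals on the left, and so does $x^n-s_i^n=\delta B^*d_i^n$. This proves the claim.

**Claim 4.3.** A subsequence of $\{x^n\}$ converges strongly to a point $w\in\Gamma$.

*Proof.* The points $t_1^n$ lie in the compact set $K_1$, so they converge along a subsequence to some $w$. By Claim 4.2, along this subsequence $x^n$, $u_i^n$, $y_i^n$, $t_i^n$ and $S_it_i^n$ all tend to $w$, for every $i$. Hence $w\in K_i$ and $S_iw=w$. For $q\in K_i$, (2.2) gives

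$$\Big\langle G_iu_i^n-\frac{u_i^n-y_i^n}{\lambda_i^n},\ q-y_i^n\Big\rangle\ge0,\tag{4.11}$$

and in the limit $\langle G_iw,q-w\rangle\ge0$. Both quotients in (4.6) tend to $0$ because $r_i^n\ge a$. Lemma 3.1 therefore gives $0\in M_iw$ and $0\in M_i'(Bw)$. Thus $w\in\Gamma$.

**Claim 4.4.** The whole sequence $\{x^n\}$ converges to $w$, and $w=P_\Gamma x$.

*Proof.* The limit of $\|x^n-x\|$ must be $\|w-x\|$. Since $w\in\Gamma\subseteq Q^n$, we may take $q=w$ in (4.10), and so $x^n\to w$. For any $q\in\Gamma$, letting $n\to\infty$ in (4.10) now gives

$$\|q-w\|^2+\|w-x\|^2\le\|q-x\|^2.$$

Hence $w$ is the unique point of $\Gamma$ nearest to $x$.

By Claim 4.2 the other sequences have the same limit, and the theorem is proved. $\square$

**Remark 4.1.** Theorem 4.1 contains [8, Theorem 4.1]. The hypotheses on the vector data were compared in Remark 3.1. The statement in [8] further requires $x\in\cap_iK_i$, $\delta<1/L$ and $r_i^n\le b$. It also selects $v_i^n$ so that $\|v_i^n-w_i^n\|\le\beta_i\|y_i^n-u_i^n\|$, which is automatic by Lemma 2.1.

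In [8] the resolvents are introduced with the cone $P$ and later used with $P_i$. Both readings are covered. Assumption 3.1 for $P$ implies the same assumption for the larger cone $P_i$. A solution of (3.1) for $P$ also solves it for $P_i$, so by Theorem 3.1(i) the iterates coincide.

A few more lines show that the convergence argument survives without compactness, provided that the resolvents exist.

**Corollary 4.1.** *Modify the hypotheses of Theorem 4.1 as follows. The sets $K_i,Q_i$ are only nonempty, closed and convex. Each $f_i$ is defined on $D_i\times D_i$, where the nonempty closed convex set $D_i\subseteq H_1$ replaces $K_i$ in (1.3) and in the definitions of $M_i$ and $J_r^{f_i}$. Conditions (2) and (3) of Assumption 3.1 are replaced by the requirement that $J_r^{f_i}$ and $J_r^{g_i}$ be everywhere defined for all $r>0$. Then the conclusion of Theorem 4.1 holds.*

*Proof.* Claims 4.1 and 4.2 are unchanged. Pass to a subsequence along which $x^n\rightharpoonup w$. Then $u_i^n$, $y_i^n$ and $t_i^n$ converge weakly to $w$, so $w\in K_i$. As before, Lemma 3.1 gives $0\in M_iw$ and $0\in M_i'(Bw)$. Since $\|t_i^n-S_iw\|\le\|t_i^n-S_it_i^n\|+\|t_i^n-w\|$, we have

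$$\|w-S_iw\|^2=\lim\big(\|t_i^n-S_iw\|^2-\|t_i^n-w\|^2\big)\le0.$$

Let $M$ be the operator of Section 3 for $Y=\mathbb R$, $C=[0,\infty)$, $e=1$ and $f(u,y)=\langle G_iu,y-u\rangle$ on $K_i$. This $f$ satisfies Assumption 3.1(1). The point $J_a^fw$ exists, being the fixed point of the contraction $v\mapsto P_{K_i}(w-aG_iv)$. By (4.11),
$$\frac{u_i^n-y_i^n}{\lambda_i^n}+G_iy_i^n-G_iu_i^n\in My_i^n,$$
and these vectors tend to $0$. Lemma 3.1 shows that $w$ solves (1.1). Hence $w\in\Gamma$.

Weak lower semicontinuity of the norm gives $\|w-x\|\le\lim\|x^n-x\|$. This inequality suffices for the proof of Claim 4.4. $\square$

**Remark 4.2.** Take $D_i=H_1$, $Q_i=H_2$, $f_i=0$, $g_i=0$, $S_i=I$ and $\alpha_i^n=0$. Then $u_i^n=x^n$, and Corollary 4.1 gives the theorem of Censor *et al.* [7] for closed convex sets, in the form stated in [8, Corollary 4.1].
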